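# PC POINTS WITHOUT COMPACTNESS: EFFICIENT SETS AND WEAK UNIT BALLS

Claude

*Autonomous unpublished manuscript*

Let a Banach space with the point of continuity property (PCP) be ordered by a closed convex cone with a bounded base. We prove that, in every nonempty closed bounded convex set, the strict minimal points which are also points of continuity form an absolute retract. The convex point of continuity property (CPCP) does not suffice: we construct a Banach space with separable dual and the CPCP in which such a set of points is homeomorphic to the irrationals. The same space has two equivalent norms whose unit balls are not homeomorphic in the weak topology. Thus the CPCP does not imply Banakh's ball invariance property.

*Keywords:* PC points, strict minimal points, contractibility, convex point of continuity property, weak unit ball, vector optimization.

*AMS subject classification:* 46B22, 90C29, 46B20, 54C55

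## 1 Introduction

Let $A$ be a nonempty closed bounded convex subset of a real Banach space $X$, and let $S\subset X$ be a closed convex pointed cone. We write $B_X$ for the closed unit ball.

A point $a\in A$ is *strict minimal*, $a\in \mathrm{SMin}(A,S)$, if for each $\varepsilon>0$ there is $\delta>0$ with
$$(A-a)\cap(\delta B_X-S)\subset\varepsilon B_X .$$
Such a point belongs to the set $\mathrm{Min}(A,S)$ of minimal (efficient) points. We call $a$ a *PC point*, $a\in\mathrm{PC}(A)$, if the identity of $A$ is weak-to-norm continuous at $a$. Put
$$E(A,S)=\mathrm{SMin}(A,S)\cap \mathrm{PC}(A).$$

Bednarczuk and Song [5] used PC points to weaken compactness assumptions in vector optimization. Their connectivity and contractibility theorems concern weakly compact sets with $\mathrm{Min}(A,S)\subset \mathrm{PC}(A)$, for which $\mathrm{Min}(A,S)=E(A,S)$. We ask what remains true of $E(A,S)$ when both assumptions are dropped.

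For cones with a bounded base, Section 3 shows that $E(A,S)$ is an absolute retract whenever $X$ has the PCP. Since the problem is convex, one might expect the CPCP, which is recalled in [5], to be enough. Our main result is a space with separable dual and the CPCP in which $E(A,S)$ can be totally disconnected (Sections 4 and 5). In Section 6 this space gives a negative answer to Banakh's question on weak unit balls.

## 2 PC points and auxiliary notions

A closed convex set $C$ has the *PCP* if every nonempty bounded subset of $C$ has nonempty relatively weakly open subsets of arbitrarily small diameter. It has the *CPCP* if $\mathrm{PC}(D)\neq\emptyset$ for every nonempty closed bounded convex $D\subset C$. Weakly compact convex sets and spaces with the Radon-Nikodym property have the PCP. The PCP implies the CPCP, and the converse fails ([10], [2]).

A nonempty topological space is *homotopically trivial* if every continuous map into it from the boundary of a finite-dimensional ball extends over the ball. We use two known theorems.

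**Theorem 1** ([6]; see also [11], Theorem 3.1) *Disjoint closed subsets of a metric continuum have disjoint open neighbourhoods whose union has a hereditarily indecomposable complement $H$. In particular, the separating set $H$ contains no arc.*

**Theorem 2** ([17]) *A homotopically trivial metrizable space is an absolute retract if it has a base of open sets whose nonempty finite intersections are homotopically trivial.*

The letter $V$, with or without indices, denotes a convex symmetric weakly open neighbourhood of $0$. We often use the following fact: if a compact set is covered by weakly open sets, there is $V$ such that, for each of its points $x$, one member of the cover contains $x+V$.

Let $K\subset\mathbb R^d$ be compact and let $C\subset X$ be convex. A map $g:K\to C$ is *polyhedral* if $g=\sum_i\mu_i a_i$, where $a_i\in C$ and $(\mu_i)$ is a finite continuous partition of unity. Every norm continuous map $K\to C$ is a uniform limit of polyhedral maps.

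**Lemma 1** *Let $g:K\to C$ be polyhedral and let $T\subset K$ be nonempty and compact. There are $p_1,\dots,p_s\in T$ and continuous $\lambda_1,\dots,\lambda_s:K\to[0,1]$ such that:*

(i) *$\sum_k\lambda_k\le1$, with equality near $T$, and at each point at most $d+1$ of the $\lambda_k$ are nonzero;*

(ii) *for all $y_1,\dots,y_s\in C$, the map $g+\frac12\sum_k\lambda_k\,(y_k-g(p_k))$ is a polyhedral map into $C$.*

*Proof.* For $q\in T$ let $O_q$ be an open neighbourhood of $q$ on which $\mu_i\ge\mu_i(q)/2$ for all $i$. Take a finite partition of unity of order at most $d+1$, each of whose closed supports lies in some $O_q$ or in $K\setminus T$. Discard the functions supported in $K\setminus T$. The remaining functions $\lambda_k$, supported in sets $O_{p_k}$, satisfy (i). In (ii) the coefficient of $a_i$ is $\mu_i-\frac12\sum_k\lambda_k\mu_i(p_k)\ge0$, and all coefficients sum to $1$. □

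## 3 Application of the PCP to contractibility in vector optimization

Peleg [15] proved contractibility of efficient sets in finite dimensions. Infinite-dimensional results on contractibility and connectivity appear in [13], [5], [18] and [14], and strict minimality is compared with the PC property in [7]. Here no compactness is assumed. To our knowledge, the closest predecessor of Lemma 3 is the use of PC points in Banakh's study [3] of unit balls of spaces with separable dual.

Throughout this section there is $f\in X^*$ with
$$f(s)\ge\|s\|\quad\text{for all } s\in S .$$
This means that $S$ has a bounded base or is $\{0\}$. It is equivalent to the condition $0\in\mathrm{PC}(S)$ of [5] (see [7]).

Put $C=\overline{A+S}$. Then $C+S=C$, the functional $f$ is bounded below on $C$, and the sets $C\cap\{f<t\}$ are bounded. For $x\in C$ define
$$\omega(x)=\inf_V\ \operatorname{diam}\big(C\cap(x+V-S)\big).$$
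If $C\cap(x+V-S)$ has diameter less than $\varepsilon$, then $\omega<\varepsilon$ on this whole set.

**Lemma 2** $E(A,S)=\{x\in C:\omega(x)=0\}$.

*Proof.* Let $\omega(x)=0$ and $x=\lim(a_k+s_k)$, with $a_k\in A$ and $s_k\in S$. The $a_k$ eventually lie in each set $x+V-S$, so $a_k\to x$ and $x\in A$. Since $V-S$ contains $V$ and some set $\delta B_X-S$, we get $x\in E(A,S)$.

Now let $x\in\mathrm{SMin}(A,S)$. For nets $a_\alpha\in A$ and $t_\alpha\in S$ we claim that
$$a_\alpha+t_\alpha\to x\ \text{weakly}\quad\Longrightarrow\quad f(t_\alpha)\to0. \tag{1}$$
Otherwise Mazur's theorem gives $\sigma>0$ and sequences $a_k\in A$, $t_k\in S$ with $\|a_k+t_k-x\|\to0$ and $f(t_k)\ge\sigma$. Strict minimality yields $a_k\to x$, so $t_k\to0$, a contradiction.

Suppose also that $x\in\mathrm{PC}(A)$. As $x+V-S$ is open, we may replace $C$ by $A+S$ in the definition of $\omega(x)$. So let $a_\alpha+s'_\alpha+s_\alpha\to x$ weakly, with $s_\alpha,s'_\alpha\in S$. By (1), both $s_\alpha$ and $s'_\alpha$ tend to $0$ in norm. Hence $a_\alpha\to x$ weakly, and therefore in norm. Thus $a_\alpha+s'_\alpha\to x$ in norm, and $\omega(x)=0$. □

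**Lemma 3** *Let $C$ have the PCP. For every polyhedral $g:K\to C$, every $V$ and every $\varepsilon>0$, there is a polyhedral $h:K\to C$ such that $(h-g)(K)\subset V$ and each $h(p)$ has a weak neighbourhood in $C$ of diameter less than $\varepsilon$.*

*Proof.* We use a derivation of Szlenk type. Put $\delta=\varepsilon/(48(d+1))$. Let $C_0$ consist of the points of $C$ with no weak neighbourhood in $C$ of diameter less than $\varepsilon$. Obtain $C_{\alpha+1}$ from $C_\alpha$ by removing all relatively weakly open subsets of diameter less than $\delta$, and take intersections at limit ordinals. These sets are weakly closed. They are eventually empty, by the PCP applied to the sets $C_\alpha\cap\{f<t\}$.

Take the least $\alpha$ for which some polyhedral $h$ with $(h-g)(K)\subset V$ misses $C_\alpha$. We must show that $\alpha=0$. By compactness, $\alpha$ is not a limit ordinal. Suppose that $\alpha=\beta+1$, and apply Lemma 1 to $h$ and $T=h^{-1}(C_\beta)$.

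Since $h$ misses $C_{\beta+1}$, there is $V_1$ such that
$$\operatorname{diam}\big(C_\beta\cap(h(p)+V_1)\big)<\delta\quad\text{for all }p\in K .$$
Choose an open neighbourhood $T'$ of $T$ on which $\sum\lambda_k=1$. Take it so small that each $p\in T'$ admits $q\in T$ with $h(q)-h(p)\in V_1\cap\delta B_X$. Then choose $V_2\subset V_1$ such that $h(K\setminus T')+V_2$ misses $C_\beta$ and $(h-g)(K)+V_2\subset V$.

As $h(p_k)\in C_0$, there are vectors $u_k=y_k-h(p_k)$, with $y_k\in C$ and $\|u_k\|>\varepsilon/3$, in every weak neighbourhood of $0$. By Mazur's selection procedure we choose them successively in $V_2$ so that they form a basic sequence with constant at most $2$. The map $h'=h+\frac12\sum\lambda_ku_k$ then satisfies
$$\|h'(p)-h(p)\|\ge\tfrac18\max_k\lambda_k(p)\|u_k\|\ge2\delta\quad\text{for }p\in T'.$$
If $h'(p)\in C_\beta$ for such a $p$, then $\|h'(p)-h(q)\|<\delta$ for the corresponding $q$, which is impossible. Outside $T'$ the map $h'$ misses $C_\beta$ by the choice of $V_2$. This contradicts the minimality of $\alpha$. □

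**Lemma 4** *Let $C$ have the PCP. For every norm continuous $g:K\to C$, every $V$ and every $\varepsilon>0$, there is a norm continuous $h:K\to C$ with $h(p)\in g(p)+V-S$ and $\omega(h(p))<\varepsilon$ for all $p$.*

*Proof.* We may assume that $g=\sum\mu_ia_i$ is polyhedral. The function
$$\varphi(x)=\sup_{V'}\ \inf f\big(C\cap(x+V'-S)\big)$$
is finite, convex and lower semicontinuous on $C$. For $0<\theta<1$ and $p$ near $q$, we have $g(p)\in(1-\theta)g(q)+\theta\operatorname{co}\{a_i\}$. Hence $\varphi\circ g$ is also upper semicontinuous, and so it is continuous.

Fix $0<\sigma<\varepsilon/10$. By compactness there is $V_1$ such that $3V_1\subset V$, $|f|<\sigma$ on $V_1$, and
$$f>\varphi(g(p))-\sigma\quad\text{on }C\cap(g(p)+3V_1-S),\qquad p\in K .$$
For each $p$ there is $y\in C\cap(g(p)+V_1-S)$ with $f(y)<\varphi(g(p))+\sigma$. These conditions are convex in $y$ and open in $p$. A partition of unity therefore gives a polyhedral map $g_1$ such that $y=g_1(p)$ satisfies them for every $p$. Let $h$ be given by Lemma 3 for $g_1$, $V_1$ and $\sigma$.

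Fix $p$ and choose $V_2\subset V_1$ with $\operatorname{diam}(C\cap(h(p)+V_2))<\sigma$. Let $y=h(p)+v-s\in C$, where $v\in V_2$ and $s\in S$. Then
$$\|s\|\le f(h(p)+v)-f(y)<4\sigma,\qquad y+s\in C\cap(h(p)+V_2).$$
Thus $\|y-h(p)\|<5\sigma$, and $\omega(h(p))\le10\sigma$. □

**Theorem 3** *Let $A$ be a nonempty closed bounded convex subset of a Banach space $X$. Let $S$ be a closed convex cone with a bounded base, or $S=\{0\}$. Assume that $\overline{A+S}$ has the PCP, as is the case when $X$ does. Then $E(A,S)$ is an absolute retract in the norm topology. In particular, it is nonempty, contractible and locally contractible. It is weakly dense in $\mathrm{SMin}(A,S)$.*

*Proof.* Write $E=E(A,S)$. Consider the convex weakly open sets $O$ with $O-S=O$. They are closed under finite intersections, and by Lemma 2 their traces form a base for the norm topology of $E$. We show that $E\cap O$ is homotopically trivial whenever $O$ meets $C$. Theorem 2 then gives the first assertion. Weak density follows from (1) on taking $O=x+V-S$.

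Let $K$ be the unit ball of $\mathbb R^d$ and $L$ its boundary. We allow $d=0$ and $L=\emptyset$, which will give $E\cap O\ne\emptyset$. A continuous map $L\to E\cap O$ extends to a continuous $g_0:K\to C\cap O$. We construct continuous $g_n:K\to C$, equal to $g_0$ on $L$, with $\omega\circ g_n<2^{-n}$ for $n\ge1$.

Given $g_n$, choose $V_n$ such that:

- $\operatorname{diam}(C\cap(g_0(q)+2V_n-S))<2^{-n-1}$ for all $q\in L$;
- $g_0(K)+3V_0\subset O$, if $n=0$;
- $V_n\subset\frac12V_{n-1}$ and $\operatorname{diam}(C\cap(g_n(p)+3V_n-S))<2^{-n}$ for all $p\in K$, if $n\ge1$.

Let $h$ be given by Lemma 4 for $g_n$, $V_n$ and $2^{-n-1}$. Take a continuous $\chi:K\to[0,1]$ that vanishes on $L$ and equals $1$ outside $g_n^{-1}(g_0(L)+V_n)$. Then $g_{n+1}=(1-\chi)g_n+\chi h$ has the required properties, and $g_{n+1}(p)\in g_n(p)+V_n-S$.

It follows that $\|g_{n+1}(p)-g_n(p)\|<2^{-n}$ for $n\geq 1$. The uniform limit $g$ satisfies $g(p)\in C\cap(g_n(p)+3V_n-S)$ for every $n$. Hence $g(K)\subset O$ and $\omega\circ g=0$, so $g$ is the desired extension. □

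Taking $S=\{0\}$, we obtain

**Corollary 1** *If a nonempty closed bounded convex subset $A$ of a Banach space has the PCP, then $\mathrm{PC}(A)$ is an absolute retract.*

## 4 A space with the CPCP

We build a simplex by adding vertices successively, following Poulsen [16] and Argyros, Odell and Rosenthal [2]. We then apply the interpolation method of [8], as Argyros and Deliyanni [1] did for related sets. The new feature is that the vertices accumulate on separating sets without arcs. These sets will disconnect the PC points, while a failure of the CPCP would produce an arc in one of them.

Let $\mathbb N=\{0,1,\dots\}$. We write $x(i)$ for the coordinates of a sequence, $e_i$ for the unit vectors, and $\pi_m$ for truncation to the coordinates $0,\dots,m$. The cube $Q=[0,1]^{\mathbb N}$ is metrized by
$$|x|^2=\sum_i2^{-i-1}x(i)^2 .$$
By Theorem 1 there are closed sets $H_1,H_2,\ldots\subset Q$ without arcs such that:

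- $H_1$ separates $\{x(1)\le1/3\}$ from $\{x(1)\ge2/3\}$;
- every point is separated by some $H_n$ from any given closed set not containing it.

In particular, $Q\setminus\bigcup_nH_n$ is zero-dimensional.

We define vectors $v_j\in Q$ and integer labels $\ell(j)\ge1$. Start with $v_0=e_0$, $v_1=e_0+e_1$ and $\ell(0)=\ell(1)=1$. At stage $s=1,2,\dots$, suppose that $v_0,\dots,v_m$ have been defined. For each $n\le s$ choose a finite $1/s$-net in
$$\{y\in\operatorname{co}\{v_0,\dots,v_m\}:\operatorname{dist}(y,H_n)\le2^{-m/2}\}.$$
For each point $y$ of this net, take the next unused index $j$ and put $v_j=y+e_j$ and $\ell(j)=n$. Every stage adds a vector, because $[v_0,v_1]$ meets $H_1$. Hence $\ell(j)\le j$ for $j\ge1$.

Let $P$ be the closure of $\operatorname{co}\{v_j\}$ in $Q$. Since $\pi_mP=\operatorname{co}\{v_0,\dots,v_m\}$, we have
$$\begin{gathered}\operatorname{dist}(v_j,H_{\ell(j)})\to0,\\ \text{every point of }P\cap H_n\text{ is a cluster point of }(v_j)_{\ell(j)=n}.\end{gathered}\tag{2}$$

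Let $J\subset\mathbb N$ be finite with $0\in J$. The restrictions $v_i|_J$, $i\in J$, form a triangular basis of $\mathbb R^J$. By induction, every $v_j|_J$ is a convex combination of those with $i\le j$. Thus, for $j\in J\setminus\{0\}$,
$$(v_j-e_j)|_J=\sum_{i\in J,\ i<j}w(j,i)\,v_i|_J ,$$
where the weights $w(j,i)\ge0$ sum to $1$ and depend only on $J\cap[0,j]$. In particular,
$$v_j(i)=w(j,i)+\sum_{l\in J,\ i<l<j}w(j,l)\,v_l(i)\qquad(i,j\in J,\ i<j). \tag{3}$$

To a function $F:J\to[-1,1]$ we attach the linear functional $\Phi$ that depends only on the coordinates in $J$ and satisfies $\Phi(v_i)=F(i)$ for $i\in J$. Then $|\Phi(v_j)|\le1$ for all $j\in\mathbb N$, and
$$\Phi(e_0)=F(0),\qquad \Phi(e_j)=F(j)-\sum_iw(j,i)F(i)\quad(j\in J\setminus\{0\}). \tag{4}$$

**Lemma 5** *For every $n\ge1$ there is an integer $N=N_n\ge8^n$ with the following property. If $\zeta_0,\dots,\zeta_N\in Q$ lie within $2/N$ of $H_1\cup\dots\cup H_n$ and*
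$$N\sum_{u<N}|\zeta_{u+1}-\zeta_u|^2\le4^n,$$
*then $\operatorname{diam}\{\zeta_u\}<1/n$.*

*Proof.* By the Cauchy-Schwarz inequality, the polygonal path with $\gamma(u/N)=\zeta_u$ satisfies $|\gamma(t)-\gamma(t')|\le2^n|t-t'|^{1/2}$. If the assertion failed for arbitrarily large $N$, the Arzelà-Ascoli theorem would give a nonconstant path in $H_1\cup\dots\cup H_n$. This union would contain an arc. By Baire's theorem, so would one of the $H_i$. □

Let $Z$ be the space of sequences with $x(j)/\ell(j)\to0$, normed by $\|x\|_Z=\sup_j|x(j)|/\ell(j)$. It is isometric to $c_0$. Put $W=\operatorname{co}\{\pm v_j\}$, and let $\|\cdot\|_n$ be the Minkowski functional of $2^nW+N_n^{-7}B_Z$. Define
$$Y=\Big\{x\in Z:\ \|x\|=\Big(\sum_{n\ge1}\|x\|_n^2\Big)^{1/2}<\infty\Big\}.$$

**Lemma 6** (i) *$Y$ is a Banach space, continuously embedded in $Z$, and $W\subset B_Y$. Its bidual embeds in $Z^{**}$, and $Y^{**}\cap Z=Y$. The dual $Y^*$ is separable. On bounded subsets of $Y^{**}$, weak\* convergence is coordinatewise convergence.*

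(ii) *If $|J|\le2N_n^5$ and $\ell\le N_n$ on $J$, then every functional $\Phi$ as above satisfies*
$$|\Phi(x)|\le2^{n+1}\quad\text{whenever }\|x\|<1. \tag{5}$$

*Proof.* (i) This is the argument of [8]. The space $Y$ is the diagonal of the $\ell_2$-sum of the spaces $(Z,\|\cdot\|_n)$, and $\|\cdot\|_n\le2^{-n}$ on $W$. The weak\* closure of this diagonal lies in the diagonal of the $\ell_2$-sum of the biduals. This gives the embedding of $Y^{**}$ and the equality $Y^{**}\cap Z=Y$. The coordinate functionals therefore separate the points of $Y^{**}$, so their span is norm dense in $Y^*$.

(ii) We have $x\in2^nW+N_n^{-7}B_Z$ and $|\Phi(e_j)|\le2$. Hence $|\Phi(x)|\le2^n+4/N_n$. □

**Lemma 7** *Every nonempty bounded convex set $D\subset Y$ has nonempty relatively weakly open subsets of arbitrarily small diameter in the norm of $Z$.*

*Proof.* Give $D$ the weak topology. Suppose that the assertion fails. After scaling, $D$ lies in the open unit ball, and there is $\varepsilon>0$ such that all its nonempty open subsets have $Z$-diameter greater than $4\varepsilon$.

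*Step 1: active pairs.* For $\Lambda\subset\mathbb N$, let $D(\Lambda)$ be the set of $x\in D$ such that, for every $m$, each neighbourhood of $x$ contains a point $x'$ with $x'(j)>\varepsilon$ for some $j\in\Lambda$, $j>m$. This set is closed, and $D(\Lambda\cup\Lambda')=D(\Lambda)\cup D(\Lambda')$.

Call $(U,\Lambda)$ *active* if $U$ is a nonempty convex open subset of $D$ and $U\subset D(\Lambda)$. Subpairs are defined by inclusion in both entries. A finite union of nowhere dense sets is nowhere dense, so the following holds.

(∗) If $(U,\Lambda)$ is active and none of $\Lambda_1,\dots,\Lambda_r\subset\Lambda$ forms an active pair with a subset of $U$, then $(U,\Lambda\setminus\bigcup_i\Lambda_i)$ is active.

By our assumption, every neighbourhood of a point of $D$ contains points $x'$ with $|x'(j)|>\varepsilon\ell(j)$ for arbitrarily large $j$. Choose $n$ with $N_n^{-7}<\varepsilon/2$. As $x'\in2^nW+N_n^{-7}B_Z$, such indices satisfy $\ell(j)\le\ell_*:=2^{n+1}/\varepsilon$.

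Put $\Lambda_*=\{j\ge1:\ell(j)\le\ell_*\}$. Then $D$ is covered by $D(\Lambda_*)$ and the analogous closed set defined by $x'(j)<-\varepsilon$. Replacing $D$ by $-D$ if necessary, we obtain an active pair. From now on all index sets of pairs lie in $\Lambda_*$. Note that $x(j)\to0$ along $\Lambda_*$ for every $x\in D$.

*Step 2: there are $c>0$ and an active pair $(U,\Lambda)$ with the following property.*

(a) Let $(U',\Lambda')$ be an active subpair, let $x\in U'$, and let $I\subset\Lambda$ be finite with $x(i)>\varepsilon/4$ for $i\in I$. Then
$$x\in D\big(\{j\in\Lambda':v_j(i)>c\text{ for all }i\in I\}\big).$$

Choose $n$ with $n\varepsilon>16$ and $N_n\ge\ell_*$. Put $r=n2^n$ and $c=1/(2r)$. Suppose that every active pair $(U,\Lambda)$ admits an index $i\in\Lambda$ and an active subpair $(U',\Lambda')$ such that
$$x(i)>\varepsilon/4\ \ (x\in U'),\qquad v_j(i)\le c\ \ (j\in\Lambda').$$
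We may assume that $\Lambda'\subset(i,\infty)$. Iterating, we obtain $i_1<\dots<i_r$ and $x\in D$ with $x(i_s)>\varepsilon/4$ for all $s$ and $v_{i_t}(i_s)\le c$ for $s<t$.

Take $J=\{0,i_1,\dots,i_r\}$, $F(0)=0$ and $F(i_s)=1$. By (3) and (4), $\Phi(e_{i_s})\ge1-rc=1/2$. Thus $\Phi(x)\ge r\varepsilon/8>2^{n+1}$, contrary to (5).

So some active pair admits no such index and subpair. For this pair, (a) follows by applying (∗) on $\{x'\in U':x'(i)>\varepsilon/4\text{ for }i\in I\}$ to the sets $\{j\in\Lambda':v_j(i)\le c\}$, $i\in I$.

*Step 3: this pair also has the following property.*

(b) There are $i_0\in\Lambda$, a point $x^1\in U$ with $x^1(i_0)>\varepsilon$, and an active subpair $(U_0,\Lambda_0)$ such that $v_j(i_0)<c/2$ for all $j\in\Lambda_0$.

Infinitely many $i\in\Lambda$ satisfy $x(i)>\varepsilon$ for some $x\in U$. If (b) fails, then (∗) gives $U\subset D(\{j\in\Lambda:v_j(i)\ge c/2\})$ for each of them. Starting from any point of $U$, choose such an $i$ at which the current point has a small coordinate, and then move to a weakly close point supplied by this inclusion. After $r$ repetitions we have $x\in U$ and indices $i_1<j_1<\dots<i_r<j_r$ in $\Lambda$ with
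$$|x(i_s)|<c\varepsilon/4,\qquad x(j_s)>\varepsilon,\qquad v_{j_s}(i_s)\ge c/2 .$$

Let $J$ consist of $0$ and these indices. Put $F=-1$ at the $i_s$ and $F=0$ elsewhere. Then $|\Phi(e_{i_s})|\le1$ and
$$\Phi(e_{j_s})\ge w(j_s,i_s)=v_{j_s}(i_s)\ge c/2 .$$
Hence $\Phi(x)\ge rc\varepsilon/4$. Taking $r=n2^n$ with a new, sufficiently large $n$ contradicts (5). This proves (b).

*Step 4: repeated averaging.* Fix $x^0\in U_0$. From now on $n$ is large in terms of all the objects chosen so far. In particular, $n\ge\ell_*$ and $n\ge i_0$. Put
$$N=N_n,\qquad R=\lfloor N^2/n\rfloor,\qquad\tau=N^{-8}.$$
For $0\le k\le R$ and $u\in\mathbb Z/N\mathbb Z$ let
$$t_{k,u}=\tfrac12\Big(1+\cos^k\frac{\pi}{N}\,\cos\frac{(2u+k)\pi}{N}\Big),$$
so that $t_{k,u}=\frac12(t_{k-1,u}+t_{k-1,u+1})$ for $k\geq1$. Put $a_{0,u}=(1-t_{0,u})x^0+t_{0,u}x^1$.

We construct rows $k=1,\dots,R$ of points $a_{k,u}\in U$. Given row $k-1$, put
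$$b_{k,u}=\tfrac12(a_{k-1,u}+a_{k-1,u+1}).$$
For each $u$ choose $N^2$ *candidates* $(x,j)\in U\times\Lambda$. All candidates are chosen one after another. An index is *earlier* if it is at most $N$ or belongs to a previous candidate. We require:

(i) $j$ exceeds all earlier indices, and $\operatorname{dist}(v_j,H_1\cup\dots\cup H_n)\le1/N$;

(ii) $x^0$, $x^1$ and the vectors of all previous candidates have $j$-th coordinate of modulus less than $\tau$;

(iii) $x(j)>\varepsilon$, and $|x(i)-b_{k,u}(i)|<\tau$ for all earlier $i$;

(iv) $v_j(i)>c$ for all earlier $i\in\Lambda$ with $b_{k,u}(i)>\varepsilon/4$, and $j\in\Lambda_0$ if $b_{k,u}\in U_0$.

Conditions (i) and (ii) hold for all large $j\in\Lambda$. The others can be met by (a), applied to $(U_0,\Lambda_0)$ if $b_{k,u}\in U_0$ and to $(U,\Lambda)$ otherwise.

The set $J$ will consist of $0,\dots,N$ and the indices of all candidates. Once the candidates of a row are chosen, their weights $w(j,i)$ are therefore determined.

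Select one candidate $(a_{k,u},j_{k,u})$ for each $u$ so that
$$\sum w(j,i)\le1/N, \tag{6}$$
where the sum runs over pairs $i<j$ of selected indices of row $k$. This is possible because, under independent uniform selection, the expectation of the sum is at most $N^3\cdot N^{-4}$. The other candidates are *rejected*, but their indices remain in $J$. This completes the construction. There are at most $N^5$ candidates, so (5) applies to $J$.

If $j$ is the index of a candidate in row $k$, then (ii) and (iii) give $|a_{k,u}(j)|<2\tau$ unless $j=j_{k,u}$. For $k\ge2$, the coordinates of $b_{k,u}$ at $j_{k-1,u}$ and $j_{k-1,u+1}$ thus exceed $(\varepsilon-2\tau)/2>\varepsilon/4$. By (iv),
$$v_{j_{k,u}}(i)>c\quad\text{for }i=j_{k-1,u}\text{ and }i=j_{k-1,u+1}. \tag{7}$$
Also, each later row changes the mean of the $j$-th coordinates by less than $\tau$. Hence $\bar a=\frac1N\sum_ua_{R,u}\in D$ satisfies
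$$\bar a(j)\ge\frac\varepsilon N-(R+1)\tau\ \ (j\text{ selected}),\qquad|\bar a(j)|\le(R+1)\tau\ \ (j\text{ rejected}). \tag{8}$$

*Step 5: one row contradicts Lemma 5.* Put $z_i=\pi_Nv_i$. For $j\in J$ with $j>N$ we have $z_j=\sum_iw(j,i)z_i$. Define $F(i)=-|z_i|^2$ for rejected $i$, and $F(i)=1-|z_i|^2$ for all other $i\in J$. For selected $j$, formula (4) becomes
$$\alpha_j:=\Phi(e_j)=\sum_iw(j,i)|z_i-z_j|^2+\sum_{i\text{ rejected}}w(j,i)\ \ge0. \tag{9}$$

The functional $\Phi\circ\pi_N$ is the one attached to the restriction of $F$ to $\{0,\dots,N\}$. So (5) gives $\sum_{j>N}\bar a(j)\Phi(e_j)\le2^{n+2}$. Using (8) and $|\Phi(e_j)|\le2$, we obtain
$$\frac\varepsilon N\sum_{j\text{ selected}}\alpha_j\le2^{n+2}+4N^7\tau\le2^{n+3}.$$
Since $R-1\ge N^2/(2n)$, there is $k\in\{2,\dots,R\}$ for which the sum $\beta$ of the $\alpha_j$ over the selected indices of rows $k-1$ and $k$ satisfies
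$$\beta\le\frac{n2^{n+5}}{\varepsilon N}.$$
This bound tends to $0$ as $n\to\infty$, because $N\ge8^n$.

Let $j=j_{k,u}$, and let $i$ be either index in (7). We estimate the sum over $l$ in (3), which involves only rows $k-1$ and $k$.

- The rejected indices contribute at most $\beta$, by (9).
- The selected indices of row $k$ contribute at most $1/N$, by (6).
- For a selected $l>i$ in row $k-1$, formulas (3), (6) and (9) give $v_l(i)\le\sum_{i\le l'<l}w(l,l')\le\beta+1/N$. These indices together contribute at most $\beta+1/N$.

Therefore $w(j,i)\ge c-2\beta-2/N\ge c/2$.

Put $\zeta_u=z_{j_{k-1,u}}$. By (9), $\alpha_{j_{k,u}}\ge\frac c4|\zeta_{u+1}-\zeta_u|^2$. For large $n$ we conclude that
$$N\sum_u|\zeta_{u+1}-\zeta_u|^2\le\frac{n2^{n+7}}{c\varepsilon}\le4^n .$$
By (i), the $\zeta_u$ lie within $1/N+2^{-N/2}\le2/N$ of $H_1\cup\dots\cup H_n$. Lemma 5 yields $\operatorname{diam}\{\zeta_u\}<1/n$.

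On the other hand, in each of the coordinates $0,\dots,N$, the vector $b_{k-1,u}$ differs by at most $R\tau$ from $(1-t_{k-1,u})x^0+t_{k-1,u}x^1$. Since $\cos^R(\pi/N)\ge1-5/n$, the minimum and maximum over $u$ of $t_{k-1,u}$ tend to $0$ and $1$ as $n\to\infty$, uniformly in $k$. For large $n$ there are thus $u,u'$ with $b_{k-1,u}\in U_0$ and $b_{k-1,u'}(i_0)>\varepsilon/4$. By (iv) and (b), $\zeta_u(i_0)<c/2$ and $\zeta_{u'}(i_0)>c$. Hence
$$|\zeta_u-\zeta_{u'}|\ge2^{-(i_0+1)/2}\,c/2 .$$
The right-hand side does not depend on $n$, a contradiction. □

**Theorem 4** *The space $Y$ has separable dual and the CPCP. More precisely, for every nonempty closed bounded convex $D\subset Y$, the set $\mathrm{PC}(D)$ is a dense $G_\delta$ subset of the weak\* closure $\widetilde D$ of $D$ in $Y^{**}$.*

*Proof.* The set $\widetilde D$ is compact and metrizable. The norms of $Y^{**}$ and $Z^{**}$ are weak\* lower semicontinuous. So, in either norm, an open subset of $\widetilde D$ has the same diameter as its trace on $D$.

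Apply Lemma 7 to the convex open subsets of $D$. It follows that the points of $\widetilde D$ with neighbourhoods of arbitrarily small $Z^{**}$-diameter form a dense $G_\delta$ set. These points lie in $Y^{**}\cap Z=Y$, and hence in $D$. Thus $D$ is residual in $\widetilde D$.

For each $m\geq1$, cover the separable set $D$ by countably many closed balls of $Y^{**}$ of radius $1/m$. They are weak\* closed. By Baire's theorem, the interiors of their traces on $\widetilde D$ have dense union. Therefore the points of $\widetilde D$ with neighbourhoods of arbitrarily small $Y^{**}$-diameter form a dense $G_\delta$ set. This set is $\mathrm{PC}(D)$. □

## 5 Application of the construction to connectivity in vector optimization

The examples of [10] and [2] separate the PCP from the CPCP by the absence of PC points in a nonconvex set. The next theorem, together with Theorem 3, separates them by the topology of the PC points of a convex set.

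**Theorem 5** *In the space $Y$, which has separable dual and the CPCP, there are a closed bounded convex set $A$ and a closed convex cone $S$, with a bounded base and nonempty interior, such that $E(A,S)=\mathrm{PC}(A)$ is homeomorphic to the space of irrational numbers.*

*Proof.* Let $A$ be the closed convex hull of $\{v_j\}$ in $Y$. Then $\widetilde A=P$. By Theorem 4, $\mathrm{PC}(A)$ is a dense $G_\delta$ subset of $P$. Its norm and coordinatewise topologies agree.

Let $x\in A\cap H_n$. By (2), $x$ is the weak limit of a sequence of vectors $v_j$ with $\ell(j)=n$ and $j\to\infty$. Along this sequence,
$$\|v_j-x\|_Z\ge(1-x(j))/n\to1/n,$$
so $x\notin\mathrm{PC}(A)$. Thus $\mathrm{PC}(A)$ misses every $H_n$ and is zero-dimensional.

Every nonempty open subset of $P$ contains a nondegenerate segment, so $P\setminus\mathrm{PC}(A)$ is also dense in $P$. Consequently, compact subsets of $\mathrm{PC}(A)$ have empty relative interior. A nonempty zero-dimensional Polish space with this property is homeomorphic to the irrationals (Alexandrov-Urysohn; see [12], Theorem 7.7).

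Finally, put $S=\{x\in Y:\|x\|\le2x(0)\}$. This cone has a bounded base, and $e_0\in\operatorname{int}S$. Every $a\in A$ has $a(0)=1$. If $a'-a=y-s$ with $a,a'\in A$ and $s\in S$, then $s(0)=y(0)$, and so $\|a'-a\|\le\|y\|+2|y(0)|$. Hence $\mathrm{SMin}(A,S)=A$ and $E(A,S)=\mathrm{PC}(A)$. □

**Remark 1** Here $A+S$ has interior points, as in the contractibility theorems of [5]. So the PCP cannot be replaced by the CPCP in Theorem 3 even under that additional assumption. The example concerns the efficient PC points: the whole efficient set is $A$ itself.

## 6 Application of the construction to weak unit balls

A *weak unit ball* is a closed unit ball with the weak topology. A norm is *Kadec* if the weak and norm topologies agree on its unit sphere. Every separable Banach space has an equivalent Kadec norm (see [9]).

Banakh [3] classified the weak unit balls of Kadec norms on spaces with separable dual. A space with separable dual has the *ball invariance property* (BIP) if the weak unit balls of all its equivalent norms are homeomorphic. He obtained the implications
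$$\mathrm{PCP}\ \Rightarrow\ \mathrm{BIP}\ \Rightarrow\ \mathrm{CPCP},$$
and left open whether the second can be reversed (see [3], [4]). We recall these implications and the question without having rechecked their original formulations. The proof below does not use them.

**Theorem 6** *The space $Y$, which has separable dual and the CPCP, has an equivalent norm whose weak unit ball is not homeomorphic to that of any equivalent Kadec norm. In particular, the CPCP does not imply the BIP.*

*Proof.* Paths will be weakly continuous maps on $[0,1]$, and spaces of paths carry the compact-open topology. Consider the following topological property of a weak unit ball.

(∗∗) There is a completely metrizable subspace $G$ such that the paths in $G$ are dense among all paths in the ball.

For a Kadec norm, the unit sphere serves as $G$. Indeed, polygonal paths $g$ in the open ball are dense. Given such a $g$ and a neighbourhood $V$, choose $e\ne0$ with $\mathbb Re\subset V$. There is a unique $s(t)>0$ for which $g(t)+s(t)e$ lies on the sphere, and $s$ is continuous.

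Choose $\delta>0$ with $\delta B_Y\subset\frac12B_Z$, and let $B$ be the closed convex hull of $W\cup\delta B_Y$. This is the unit ball of an equivalent norm, and its weak\* closure is
$$\widetilde B=\operatorname{co}\big(P\cup(-P)\cup\delta B_{Y^{**}}\big).$$
Put $I=\{j:\ell(j)=1\}$. Then $|b(j)|\le1$ for $b\in\widetilde B$ and $j\in I$.

Let $\Sigma$ be the set of $b\in B$ such that, for every $m$, each weak neighbourhood of $b$ in $B$ contains a point $b'$ with $b'(j)>1/2$ for some $j\in I$, $j>m$. This set is weakly closed. We use it to show that $B$ fails (∗∗).

*Step 1: all paths in some nonempty open set meet $\Sigma$.* Consider the paths $g$ in $B$ with
$$g(t)(0)>0.95\ \text{ for all }t,\qquad g(0)(1)<0.1,\qquad g(1)(1)>0.9 .$$
They form an open set containing the segment from $v_0$ to $v_1$.

The zeroth coordinate equals $1$ on $P$ and is at most $1/2$ on $-P$ and on $\delta B_{Y^{**}}$. So the coefficient of $P$ in a convex decomposition of $g(t)$ exceeds $0.9$. The compact set
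$$\Gamma=\{(t,x)\in[0,1]\times P:\ g(t)\in0.9\,x+0.1\,\widetilde B\}$$
thus has a nonempty convex fibre over every $t$, and is therefore connected.

On the fibre over $0$ we have $x(1)<2/9$. On the fibre over $1$ we have $x(1)>8/9$. Hence some $(t,x)\in\Gamma$ has $x\in H_1$. By (2), $g(t)$ is a weak limit of points $0.9\,v_{j_k}+0.1\,b_k$, with $b_k\in B$, $j_k\in I$ and $j_k\to\infty$. Their $j_k$-th coordinates are at least $0.8$, so $g(t)\in\Sigma$.

*Step 2: $\Sigma$ is a countable union of closed sets, each avoided by a dense open set of paths.* Put
$$\Sigma_m=\{b\in\Sigma:\ b(j)\le0.1\text{ for all }j\in I,\ j>m\}.$$
These sets are closed, and they cover $\Sigma$ because $B\subset Z$. The paths avoiding $\Sigma_m$ form an open set.

To prove density, fix a polygonal path $g$ and a neighbourhood $V$. We may assume that $T=g^{-1}(\Sigma)\neq\emptyset$. Apply Lemma 1 with $d=1$, and let $T'$ be an open neighbourhood of $T$ on which $\sum\lambda_k=1$. Shrink $V$ so that $g([0,1]\setminus T')+V$ misses $\Sigma$.

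Choose successively $y_k\in B\cap(g(p_k)+V)$ and increasing indices $j_k\in I$, $j_k>m$, such that
$$y_k(j_k)>\tfrac12,\qquad|g(t)(j_k)|<0.01\ \text{ for all }t,\qquad|y_l(j_k)|<0.01\ \ (l\ne k).$$
For $l<k$, the last condition is met by taking $j_k$ large. For $l>k$, it is met by taking $y_l$ weakly close to $g(p_l)$.

The path $h=g+\frac12\sum\lambda_k(y_k-g(p_k))$ lies in $B$ and satisfies $h(t)-g(t)\in V$. Outside $T'$ it misses $\Sigma$. For $t\in T'$, some $\lambda_k(t)$ is at least $1/2$, and then $h(t)(j_k)>\frac18-0.02>0.1$. So $h$ avoids $\Sigma_m$.

*Step 3: conclusion.* Suppose that $G\subset B$ is as in (∗∗). The paths in $G$ form a dense, completely metrizable subspace of the space of paths in $B$. By Step 2 and Baire's theorem in this subspace, the paths avoiding $\Sigma$ are dense. This contradicts Step 1. □
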